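\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Um}{\mathcal{U}_m}
\newcommand{\trtor}{\mathbb{R}^e/\mathbb{R}\mathbf{1}}
\newcommand{\dtr}{d_{\rm tr}}
\newcommand{\dd}{\mathrm{d}}

\title{A Minimax Rate-Optimal Tropical Logistic Regression Model for Coalescent Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tropical logistic regression classifies a gene tree by its tropical distances to one or two centres. It does well on data simulated from the multispecies coalescent, but its guarantees do not cover that model. We show that a version with many centres is correctly specified and rate-optimal for coalescent data.

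Let each of two equally likely classes of gene trees on $m\ge3$ leaves follow an arbitrary mixture of multispecies coalescents, with bounded species depth, coalescence rates of uniformly bounded variation and a common ancestral rate. Trees are observed exactly, as points of the tropical projective torus. We prove that the true log-odds is a superposition, of bounded total mass, of tropical distances from the gene tree truncated at the depth bound. For $m\ge4$ the corresponding statement is false for Euclidean distances and for ReLU ridge functions. From $n$ gene trees, maximum likelihood under a large enough mass constraint has excess cross-entropy $O(n^{-(2m-2)/(3m-4)})$ and excess misclassification probability $O(n^{-(m-1)/(3m-4)})$. For fixed $m$ and fixed bounds, both rates are minimax optimal up to constant factors. The exponents exceed $2/3$ and $1/3$ for every $m$.

We also prove that, in terms of expected log-likelihood, two centres detect any difference between two distributions of equidistant trees in the torus. For distributions on binary trees, centres that are themselves equidistant trees always suffice if and only if $m$ is odd.
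\end{abstract}

\section*{Introduction}

Different loci of a genome have different genealogies, and the multispecies coalescent is the standard model for this variation \cite{RY}. Loci can also differ in the species history they follow, for example after hybridization \cite{MK}, or in effective population size. The gene trees of a group of loci then follow a mixture of coalescent models, with an unknown mixing distribution. Deciding which of two groups a gene tree came from is thus a nonparametric classification problem on tree space.

Equidistant trees form a tropical linear space \cite{AK}. This has led to methods based on the tropical metric for principal component analysis \cite{YZZ}, density estimation \cite{YBMH} and consensus trees \cite{CSTY}. Aliatimis, Yoshida, Boyaci and Grant \cite{AYBG} introduced tropical logistic regression, whose log-odds is a combination of tropical distances to one or two centres. They showed that it is the optimal model for tropical Laplace covariates, proved consistency when the model is correct, and found that it beats Euclidean competitors on coalescent simulations. They left open the theoretical justification of tropical distributions for such data. A coalescent gene tree on $m$ leaves lies in a set of dimension $m-2$ inside a torus of dimension $\binom m2-1$, so it cannot have their tropical Laplace density.

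Yoshida, Aliatimis and Miura \cite{YAM} allowed many centres, as the hidden layer of a tropical neural network, and reported an advantage over ReLU networks on coalescent data. Their universal approximation theorems give no rate. They use the tropical layer to extract linear coordinates and leave the approximation to later ReLU layers. We are not aware of an earlier result that derives a tropical regression model from the coalescent, or that determines the best possible rate of classification for coalescent mixtures.

This paper does both, for mixtures with bounded species depth, rates of uniformly bounded variation and a common ancestral rate. As in \cite{AYBG}, the covariate is the gene tree as a point of the tropical projective torus. We prove that the true log-odds is exactly
\[
h^*(x)=c+\int \dtr(z(x),\omega)\,\mu(\dd\omega),
\]
where $z(x)$ is the gene tree truncated at the depth bound and $\mu$ is a signed measure of uniformly bounded mass. We then show that such superpositions form a small class. A Lipschitz bound alone would give the cross-entropy rate $n^{-2/m}$. The minimax rate for coalescent mixtures is instead $n^{-(2m-2)/(3m-4)}$, with no logarithmic factor, and tropical logistic regression with a suitable constraint on the mass of $\mu$ attains it. The constants depend on $m$ and on the bounds.

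The closest statistical results concern Euclidean covariates. For functions of bounded Hardy--Krause variation, which underlie the highly adaptive lasso \cite{BL}, Fang, Guntuboyina and Sen \cite{FGS} obtained the squared-error rate $n^{-2/3}$ up to logarithmic factors on lattice designs. For superpositions of ReLU ridge functions in dimension $d$, the rate is $n^{-(d+3)/(2d+3)}$ up to logarithmic factors \cite{PN}. We show that coalescent likelihood ratios have bounded Hardy--Krause variation. Passing to the torus integrates them along $(1,\dots,1)$. This one integration produces the tropical distances, and it also gives a polynomial gain over $n^{-2/3}$. For $m=3$ our rate is the $n^{-4/5}$ of locally adaptive linear splines \cite{MG}.

Section \ref{sec:basics} describes tree space and the coalescent. Section \ref{sec:method} states the representation theorem, its failure for Euclidean models, and the minimax rates. Section \ref{sec:opt} reduces the estimator to a finite convex program. Section \ref{sec:results} gives an example and treats the comparison of two arbitrary distributions, where the parity of $m$ appears. Limitations are discussed in Section \ref{sec:discussion}. All proofs are in Appendix \ref{sec:proofs}.

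\section{Tropical Geometry and Phylogenetic Trees}\label{sec:basics}

\subsection{Tropical Basics and Ultrametrics}

Fix $m\ge3$. Let $E$ be the set of pairs $ij$ of distinct leaves in $[m]$, and put
\[
e=|E|=\binom m2,\qquad d=m-2 .
\]
For a vector $v$, we write $\max v$ and $\min v$ for its largest and smallest entries. Inequalities between vectors and the operations $\wedge$ (minimum) and $\vee$ (maximum) are entrywise. The vector $\one_S$ is the indicator of a set $S$ of coordinates, and $\one$ is the all-ones vector.

\begin{definition}[Tropical distance]
Put $\|v\|_{\rm tr}=\max v-\min v$ and $\dtr(x,\omega)=\|x-\omega\|_{\rm tr}$. This defines a metric on the tropical projective torus $\trtor$.
\end{definition}

\begin{definition}[Ultrametric]
The set $\Um$ consists of the $x\in\R^e$ such that, for all distinct $i,j,k$, the largest of $x_{ij},x_{ik},x_{jk}$ occurs at least twice.
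\end{definition}

We identify an equidistant tree with the ultrametric $x$ in which $x_{ij}$ is the height of the most recent common ancestor of $i$ and $j$. This is half the distance vector used in \cite{AYBG}. A binary tree is determined by its topology and the heights of its $m-1$ internal nodes. We represent the class of $x$ in the torus by
\[
\bar x=x-(\min x)\one .
\]
It records the topology and all internal edge lengths. Given $T>0$, the \emph{truncated tree} is $z(x)=\bar x\wedge T\one$. It lies in the compact $d$-dimensional set
\[
K=\{z\in\Um:\ \min z=0,\ \max z\le T\}.
\]

\subsection{Coalescent Model}

Fix $T>0$ and $B\ge1$.

\begin{definition}[Demography]\label{def:demography}
A demography consists of a species tree $\tau\in\Um\cap[0,T]^e$ and right-continuous functions $\rho_1,\dots,\rho_m:[0,\infty)\to[0,\infty)$ such that
\begin{enumerate}[i.]
\item $\rho_i(t)=\rho_j(t)$ for $t\ge\tau_{ij}$;
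\item $\rho_j(t)=1$ for $t\ge T$;
\item $\rho_j(0)$ plus the total variation of $\rho_j$ is at most $B$.
\end{enumerate}
\end{definition}

Time runs backwards. The ancestors of $i$ and $j$ share a population from time $\tau_{ij}$ on. Each pair of lineages in the population that contains the ancestor of $j$ merges at rate $\rho_j(t)$. Condition ii fixes the unit of time by a common ancestral population. The species tree need not be binary, and $\tau_{ij}=0$ allows several samples from one species.

Label each lineage by its smallest leaf. Label $j$ then disappears at time
\[
y_j=y_j(x)=\min_{i<j}x_{ij}\quad(j\ge2),\qquad y_1=\infty ,
\]
so $y_2,\dots,y_m$ are the node heights of a binary gene tree $x$. All mergers take place within populations exactly when $x\ge\tau$. Multiplying the rates of the mergers by the probability that no other merger occurs gives the usual density \cite{RY},
\begin{equation}\label{eq:msc}
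f(x)=\I(x\ge\tau)\prod_{j=2}^m\rho_j(y_j)\,
\exp\Big(-\sum_{i<j}\int_0^{y_i\wedge y_j}\rho_j(t)\,\I(t\ge\tau_{ij})\,\dd t\Big).
\end{equation}
The reference measure is Lebesgue measure in the node heights on each binary topology.

\begin{definition}[Coalescent mixture]
A coalescent mixture is the law of a gene tree drawn from \eqref{eq:msc} under a random demography. The distribution of the demography is unrestricted. The set of coalescent mixtures is denoted by $\mathcal C=\mathcal C(m,T,B)$.
\end{definition}

\section{Method}\label{sec:method}

Let $Y\sim{\rm Bernoulli}(1/2)$ and let the gene tree $X$ have law $P_Y$ given $Y$. The covariate is $\bar X$. With $\sigma$ the logistic function, the true log-odds $h^*$ is defined by $\PP(Y=1\mid\bar X)=\sigma(h^*(\bar X))$. The expected log-likelihood of a function $h$ is
\[
l(h)=\E\big[Y\log\sigma(h(\bar X))+(1-Y)\log\sigma(-h(\bar X))\big].
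\]

\subsection{Optimal Model}

\begin{definition}[Many-centre model]
Let $\Omega=[-2T,T]^e$. For $V>0$, the class $\mathcal H_V$ consists of the functions
\begin{equation}\label{eq:model}
h(x)=c+\int_\Omega\dtr(z(x),\omega)\,\mu(\dd\omega),\qquad |c|+\|\mu\|\le V,
\end{equation}
where $\mu$ is a signed Borel measure and $\|\mu\|$ is its total variation.
\end{definition}

Apart from the truncation and the bounds, measures with one or two atoms give the one-species and two-species models of \cite{AYBG}. Finitely supported measures give the networks with one hidden layer of \cite{YAM}.

\begin{theorem}[Representation]\label{thm:rep}
There is a finite $V_0=V_0(m,T,B)$ such that $h^*\in\mathcal H_{V_0}$ for all $P_0,P_1\in\mathcal C$.
\end{theorem}

The identity holds on the whole of tree space, so truncating $\bar X$ loses no information about $Y$. Taking $P_0$ to be Kingman's coalescent ($\tau=0$, $\rho_j\equiv1$) shows in what sense tropical Laplace distributions describe coalescent data. Relative to Kingman's coalescent, the density of $\bar X$ is a continuous product of tropical Laplace kernels in $z(x)$, with signed exponents.

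\subsection{Model Selection}

Many families of functions can approximate a continuous log-odds. Theorem \ref{thm:rep} says more, namely that a bounded total mass gives an exact representation. The two most natural Euclidean families do not have this property, even for a single species tree in each class.

\begin{proposition}\label{prop:euclid}
Let $m\ge4$ and let all rates equal $1$. Let class $0$ have species tree $0$, and let class $1$ have a binary species tree $\tau$ with distinct node heights. Then on no neighbourhood of $\bar\tau$ in tree space is $h^*$ a constant plus an integral, against a finite signed measure, of functions of the forms
\[
\|\bar x-\omega\|_2\qquad\text{and}\qquad(a^{\top}\bar x-b)_+,\quad\|a\|_2\le1 .
\]
\end{proposition}

The obstruction is that $h^*$ has the corner of a tropical hyperplane at $\bar\tau$. Piecewise linear functions that shallow ReLU networks cannot represent with finite mass were given in \cite{OWSS}.

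\subsection{Consistency and Generalization Error}

Let $\mathcal N(\epsilon,\mathcal F)$ be the least number of balls of radius $\epsilon$ in the uniform norm that cover a class $\mathcal F$. Lipschitz functions on $K$ have $\log\mathcal N$ of order $\epsilon^{-d}$. For superpositions of tropical distances the exponent is below one in every dimension.

\begin{theorem}[Entropy]\label{thm:entropy}
There is $C=C(m,T,V)$ such that, for all $\epsilon>0$,
\[
\log\mathcal N(\epsilon,\mathcal H_V)\le C\epsilon^{-d/(d+1)} .
\]
\end{theorem}

Given independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, let $\hat h_n$ be a measurably chosen maximizer over $\mathcal H_V$ of
\begin{equation}\label{eq:loglik}
\sum_{i=1}^nY_i\log\sigma(h(X_i))+(1-Y_i)\log\sigma(-h(X_i)),
\end{equation}
and let $\hat C_n=\I(\hat h_n>0)$. The excess cross-entropy of a function $h$ and the excess generalization error of a classifier $\tilde C$ are
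\[
\mathcal L(h)=l(h^*)-l(h),\qquad
\mathcal R(\tilde C)=\PP(\tilde C(X)\ne Y)-\PP\big(\I(h^*(\bar X)>0)\ne Y\big).
\]

\begin{theorem}[Minimax rates]\label{thm:minimax}
Fix $m\ge3$, $T>0$, $B\ge1$ and $V\ge V_0(m,T,B)$, and put
\[
\gamma=\frac{m-1}{3m-4}.
\]
There are constants $c,C>0$, depending only on $m,T,B,V$, such that the following hold for all $n\ge1$.
\begin{enumerate}[i.]
\item For all $P_0,P_1\in\mathcal C$,
\[
\E\,\mathcal L(\hat h_n)\le Cn^{-2\gamma},\qquad\E\,\mathcal R(\hat C_n)\le Cn^{-\gamma}.
\]
\item For every estimator $\tilde h_n$ of $h^*$ and every classifier $\tilde C_n$ built from the sample,
\[
\sup_{P_0,P_1\in\mathcal C}\E\,\mathcal L(\tilde h_n)\ge cn^{-2\gamma},\qquad
\sup_{P_0,P_1\in\mathcal C}\E\,\mathcal R(\tilde C_n)\ge cn^{-\gamma}.
\]
\end{enumerate}
\end{theorem}

The lower bounds already hold when all rates equal $1$ and all species trees have one known topology. They also hold for procedures that see the gene trees $X_i$ themselves rather than $\bar X_i$. Since $\gamma<1/2$, they show that the number of centres must be allowed to grow.

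\begin{corollary}\label{cor:vc}
For every family of classifiers of $\bar x$ with finite VC dimension, there are $P_0,P_1\in\mathcal C$ for which $\mathcal R$ is bounded away from zero on the family. This applies to classical logistic regression and to tropical logistic regression with any fixed number of centres.
\end{corollary}

\section{Optimization}\label{sec:opt}

The log-likelihood is not concave in the positions of the centres, and \cite{AYBG} replaces its maximizer by Fermat--Weber points. It is concave in $(c,\mu)$, however, and only finitely many centres need to be considered.

\begin{proposition}\label{prop:opt}
For fixed $m$, the sample determines a set of $O(n^e)$ points of $\Omega$ such that the maximum of \eqref{eq:loglik} over $\mathcal H_V$ is attained by a measure supported on at most $n+1$ of them.
\end{proposition}

Thus $\hat h_n$ can be found by an ordinary logistic regression with an $\ell^1$ constraint, whose features are the tropical distances to these points.

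\section{Results}\label{sec:results}

\subsection{Toy Example}

Take $m=3$ and all rates equal to $1$. Let class $0$ have species tree $0$, and let class $1$ have $\tau_{12}=0$ and $\tau_{13}=\tau_{23}=T$. A gene tree in the torus is described by its cherry and the length $w$ of its internal edge. Integrating \eqref{eq:msc} along $\one$ gives
\[
h^*=\begin{cases}
-T+\log\dfrac{3\exp(2(w\wedge T))-1}{2}&\text{if the cherry is }\{1,2\},\\[2mm]
-T&\text{otherwise.}
\end{cases}
\]
This function depends only on the truncated tree. It is not piecewise linear, so even here the measure in Theorem \ref{thm:rep} cannot have finite support.

\subsection{Comparison of Two Distributions}

A second proposal of \cite{AYBG} is to assess MCMC convergence by trying to classify the output of two chains. This raises the question of which differences between distributions the model can see. In this subsection $P_0$ and $P_1$ are arbitrary laws on $\Um$ and there is no truncation. The two-species model consists of the functions
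\[
h(x)=\lambda\big(\dtr(x,\omega_0)-\dtr(x,\omega_1)\big),\qquad\lambda>0 .
\]
Say that a model \emph{detects} $(P_0,P_1)$ if one of its members has $l(h)>-\log2$, the value for a fair coin. Classical logistic regression cannot detect a pair with equal means.

\begin{theorem}[Detection and parity]\label{thm:parity}
Call $P_0,P_1$ distinct if they give different laws to $\bar X$.
\begin{enumerate}[i.]
\item The two-species model with centres in $\trtor$ detects every distinct pair.
\item If $m$ is odd, the two-species model with centres in $\Um$ detects every distinct pair concentrated on binary trees.
\item If $m$ is even, there are distinct $P_0,P_1\in\mathcal C$ that give the same value to $\E\,\dtr(X,\omega)$ for every $\omega\in\Um$. No model of the form $c+\sum_{k=1}^N\lambda_k\dtr(x,\omega_k)$ with all $\omega_k\in\Um$ detects them, whatever $N$ is.
\end{enumerate}
\end{theorem}

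The two laws in part iii differ only on trees that truncation leaves unchanged. Hence, for even $m$, the centres in Theorem \ref{thm:rep} cannot all be trees. Part i rests on the known principle that expected maxima determine a distribution; see \cite{FS}. A parity condition of a similar kind is known for potentials of the sup norm \cite{GK}.

\section{Discussion}\label{sec:discussion}

The link between the coalescent and the tropical metric has a simple source. The coalescent density is built from constraints $x\ge u$, which say that lineages do not merge before given times. In the torus, such a constraint is replaced by the least shift along $\one$ that satisfies it, and this shift is the tropical linear form $\max(u-x)$. Theorem \ref{thm:rep} shows that this structure survives mixing and taking logarithms. Theorem \ref{thm:minimax} shows that it determines the minimax rate.

The results have several limits. The exponents do not degenerate as $m$ grows, but our constants grow rapidly, and so does the convex program of Section \ref{sec:opt}. The estimator needs a depth bound $T$ and a value $V\ge V_0$. Gene trees are assumed to be known without error, and all demographies share the ancestral rate. The benchmark is the best rule based on $\bar X$; a rule that also uses the absolute height of the tree can have a smaller error. The lower bound concerns mixtures and does not apply to a parametric family of demographies. Theorem \ref{thm:parity} concerns expected log-likelihood, and makes no claim about the AUC or about centres chosen as Fermat--Weber points. Finally, we do not know whether the centres in Theorem \ref{thm:rep} can be taken in $\Um$ for every odd $m$.

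\appendix
\section{Proofs}\label{sec:proofs}

The constants $c,C>0$ in inequalities depend only on $m,T,B,V$ and may change from line to line.

\medskip
\noindent{\bf Prerequisites for the proof of Theorem \ref{thm:rep}}

Let $\mathcal A$ be the space of functions on $[0,\infty)^e$ of the form
\[
G(x)=\nu\{u:u\le x\},
\]
where $\nu$ is a finite signed Borel measure on $[0,T]^e$. The measure is determined by $G$, and we put $\|G\|=\|\nu\|$. Note that $|G(x)|\le\|G\|$ and $G(x)=G(x\wedge T\one)$. These are the right-continuous functions of bounded Hardy--Krause variation \cite{AD}. Closure of such classes under products and smooth maps is studied in \cite{BT,BO}; we prove the version needed here.

\begin{lemma}\label{lem:algebra}
\begin{enumerate}[i.]
\item $\mathcal A$ is a Banach algebra under pointwise multiplication, and $\|G(\cdot+t\one)\|\le\|G\|$ for $t\ge0$.
\item If $\|G_\theta\|\le A$, if $G_\theta(x)$ is measurable in $\theta$ for each $x$, and if $\pi$ is a finite signed measure, then $\int G_\theta\,\pi(\dd\theta)$ lies in $\mathcal A$ and has norm at most $A\|\pi\|$.
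\item If $\|G\|\le A$ and $G\ge a$ everywhere, where $0<a<A$, then $1/G\in\mathcal A$, with norm bounded in terms of $a,A,e$.
\end{enumerate}
\end{lemma}

\begin{proof}
i. The space is isometric to the space of finite signed measures, so it is complete. Since $\I(u\le x)\I(u'\le x)=\I(u\vee u'\le x)$, a product corresponds to the image of $\nu\otimes\nu'$ under $\vee$. The unit corresponds to the point mass at $0$. A shift corresponds to the image of $\nu$ under $u\mapsto(u-t\one)\vee0$.

ii. The map $\theta\mapsto\nu_\theta(S)$ is measurable when $S$ is a lower orthant, and hence for every Borel set $S$ by the $\pi$--$\lambda$ theorem. Take $\nu(S)=\int\nu_\theta(S)\,\pi(\dd\theta)$.

iii. Put $F=1-G/A$ and $q=1-a/A$. Then $0\le F\le q<1$ and $\|F\|\le2$. If $\nu$ is the measure of $F$, then the measure of $F^N$ is the image of $\nu^{\otimes N}$ under
\[
(u^{(1)},\dots,u^{(N)})\mapsto w=u^{(1)}\vee\dots\vee u^{(N)} .
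\]
For $\alpha\in E$, let $\iota(\alpha)$ be the least $k$ with $u^{(k)}_\alpha=w_\alpha$. Partition the domain according to the map $\iota:E\to[N]$, which gives at most $N^e$ pieces.

Fix one piece and let $J=\iota(E)$, so $|J|\le e$. On this piece $w$ is determined by the $u^{(k)}$ with $k\in J$. Given these, each remaining $u^{(k)}$ ranges separately over the box
\[
\{u:\ u_\alpha<w_\alpha\text{ if }k<\iota(\alpha),\quad u_\alpha\le w_\alpha\text{ if }k>\iota(\alpha)\}.
\]
The $\nu$-measure of this box is zero or a limit of values of $F$, so it lies in $[0,q]$. Integrating out these variables first shows that the image of the piece has total variation at most $2^{|J|}q^{N-|J|}$. Hence $\|F^N\|\le(2N)^eq^{N-e}$ for $N\ge e$. The series $1/G=A^{-1}\sum_{N\ge0}F^N$ therefore converges in $\mathcal A$, with the required bound.
\end{proof}

\begin{lemma}\label{lem:six}
Let $u\in[0,R]^e$. There are points $\omega_k,\omega_k'\in[-2R,R]^e$, $k=1,2,3$, which are Borel functions of $u$ and satisfy $\dtr(\omega_k,\omega_k')\le\max u$, such that for every $x\in\Um$ with $\|x\|_{\rm tr}\le R$,
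\[
\min(\bar x-u)=\Delta_3(x)-\Delta_1(x)-\Delta_2(x),\qquad\Delta_k(x)=\dtr(x,\omega_k)-\dtr(x,\omega_k').
\]
\end{lemma}

\begin{proof}
We may assume $x=\bar x\in[0,R]^e$. Permute the leaves $1,2,3$, by a fixed rule, so that $u_{12}\ge u_{13}\vee u_{23}$. Let $M_1,M_2,M_3$ be the minima of $x-u$ over the coordinates in $E\setminus\{13\}$, $E\setminus\{23\}$ and $E\setminus\{13,23\}$. Since $x$ is an ultrametric,
\[
(x_{13}-u_{13})\vee(x_{23}-u_{23})\ge(x_{13}\vee x_{23})-u_{12}\ge x_{12}-u_{12}\ge M_3 .
\]
So $M_1\vee M_2=M_3$, and $\min(x-u)=M_1\wedge M_2=M_1+M_2-M_3$.

Obtain $\omega_1$ from $u$ by changing entry $13$ to $-2R$. Obtain $\omega_2$ by changing entry $23$ to $-2R$. Obtain $\omega_3$ by changing entry $13$ to $-2R$ and entry $23$ to $-R$. All entries of $x-u$ are at most $R$, so
\begin{gather*}
\dtr(x,\omega_1)=x_{13}+2R-M_1,\qquad\dtr(x,\omega_2)=x_{23}+2R-M_2,\\
\dtr(x,\omega_3)=x_{13}+2R-M_3 .
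\end{gather*}
It follows that
\[
\min(x-u)=x_{23}+2R+\dtr(x,\omega_3)-\dtr(x,\omega_1)-\dtr(x,\omega_2).
\]
Let $\omega_k'$ be the points obtained in the same way from the zero vector, with the same labelling. Subtract the corresponding identity, whose left side is $\min x=0$. Finally, every entry of $\omega_k-\omega_k'$ lies in $[0,\max u]$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:rep}}]
\emph{Step 1: the likelihood ratio lies in $\mathcal A$.} Kingman's coalescent has density $f_*(x)=\exp(-\sum_{i<j}y_i\wedge y_j)$. For one demography, \eqref{eq:msc} gives $f=\Lambda f_*$ with
\begin{align*}
\Lambda(x)={}&\I(x\ge\tau)\prod_{j=2}^m\rho_j(y_j)\\
&\times\exp\Big(\sum_{i<j}\int_0^T\big(1-\rho_j(t)\I(t\ge\tau_{ij})\big)\,\I(y_i\ge t)\,\I(y_j\ge t)\,\dd t\Big).
\end{align*}
The integral stops at $T$ because its integrand vanishes afterwards. We use this formula to define $\Lambda\ge0$ on all of $[0,\infty)^e$.

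For $j\ge2$, the condition $y_j\ge t$ says that $x_{ij}\ge t$ for all $i<j$. So $\I(y_j\ge t)$ has norm one in $\mathcal A$ for $0\le t\le T$. The same is true of $\I(y_1\ge t)=1$ and of $\I(x\ge\tau)$. Next,
\[
\rho_j(y_j)=\rho_j(0)+\int_{(0,T]}\I(y_j\ge t)\,\dd\rho_j(t)
\]
has norm at most $B$. The exponent has norm at most $eTB$. By Lemma \ref{lem:algebra},
\begin{equation}\label{eq:Lbounds}
\|\Lambda\|\le A:=B^{m-1}\exp(eTB),\qquad\text{and also}\qquad\Lambda(T\one)\ge\exp(eT(1-B)).
\end{equation}
For a coalescent mixture, let $\Lambda$ denote the average of these functions. It is nonnegative and still satisfies \eqref{eq:Lbounds}.

\emph{Step 2: passage to the torus.} Write a gene tree as $\bar x+t\one$ with $t\ge0$. Since $f_*(\bar x+t\one)=\exp(-et)f_*(\bar x)$, the density of $\bar X$ relative to its law under Kingman's coalescent is $g(\bar x)$, where
\[
g(x)=e\int_0^\infty\exp(-et)\,\Lambda(x+t\one)\,\dd t,\qquad x\in[0,\infty)^e .
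\]
By Lemma \ref{lem:algebra}, $g\in\mathcal A$ and $\|g\|\le A$. In particular $g(\bar x)=g(z(x))$. For $t\ge T$ we have $\Lambda(x+t\one)=\Lambda(T\one)$. This gives $g\ge a:=\exp(-eTB)$ everywhere, and $g(T\one)=\Lambda(T\one)$.

\emph{Step 3: the logarithm.} By Lemma \ref{lem:algebra}, the function $G=e\,(\Lambda/g-1)$ lies in $\mathcal A$, with norm bounded in terms of $m,T,B$. Its measure $\nu$ has total mass $G(T\one)=0$. Fix $z\in K$. The function
\[
s\mapsto g(z+s\one)=e\exp(es)\int_s^\infty\exp(-et)\,\Lambda(z+t\one)\,\dd t
\]
is absolutely continuous on $[0,T]$, with derivative $e\,(g-\Lambda)(z+s\one)$ almost everywhere. Its logarithm thus has derivative $-G(z+s\one)$, and
\[
\log g(z)=\log g(T\one)+\int_0^TG(z+s\one)\,\dd s .
\]
For $u\in[0,T]^e$ we have $0\le\max(u-z)\le T$, because $\min z=0$. Hence $\int_0^T\I(u\le z+s\one)\,\dd s=T+\min(z-u)$. Since $\nu$ has total mass zero, Fubini's theorem gives
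\begin{equation}\label{eq:logg}
\log g(z)=\log g(T\one)+\int\min(z-u)\,\nu(\dd u).
\end{equation}

\emph{Step 4: tropical distances.} Apply Lemma \ref{lem:six} with $R=T$ inside \eqref{eq:logg}. This writes $\log g(z(x))$ in the form \eqref{eq:model}, with $\|\mu\|\le6\|\nu\|$ and a constant term in $[\log a,\log A]$. By Bayes' rule $h^*=\log g_1-\log g_0$, where $g_0,g_1$ belong to $P_0,P_1$. The theorem follows.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:euclid}}]
Parametrize the trees with the topology of $\tau$ by their node heights $s\in\R^{m-1}$, and let $s^0$ correspond to $\tau$. Near $s^0$ the order of the heights is fixed, so $\bar x$ is linear in $s$. Each of the listed functions has a one-sided directional derivative at $s^0$ that is the sum of a linear function and an even function of the direction $v$. These functions are uniformly Lipschitz. By dominated convergence, the directional derivative of any superposition with finite mass has a linear odd part.

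In class $1$, the density of $\bar X$ at the class of $s$ is
\[
\int_{\max(s^0-s)}^\infty\tilde f(s+t\one)\,\dd t,\qquad
\tilde f=\exp\Big(-\sum_{i<j}(y_i\wedge y_j-\tau_{ij})_+\Big).
\]
Near $s^0$ each $y_i\wedge y_j$ is a fixed coordinate of $s$. So $s\mapsto\tilde f(s+t\one)$ is differentiable at $s^0$ for all but finitely many $t\ge0$, and its local Lipschitz constant decays exponentially in $t$. The integral over $[0,\infty)$ therefore has a linear directional derivative at $s^0$. The moving lower limit adds $\tilde f(s^0)\min v$.

The density in class $0$ is smooth and positive near $s^0$. Hence the directional derivative of $h^*$ is a linear function plus a positive multiple of $\min v$. The odd part of $\min v$ is $(\min v+\max v)/2$. Since $m-1\ge3$, it takes the value $1/2$ at two different unit coordinate vectors and also at their sum. It is therefore not linear.
\end{proof}

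\noindent{\bf Prerequisites for the proof of Theorem \ref{thm:entropy}}

We use the theorem of Kolmogorov and Tikhomirov \cite{KT}: the ball of radius $R$ in $C^p([0,1]^k)$ has $\log\mathcal N(\epsilon,\cdot)\le C_{p,k}(R/\epsilon)^{k/p}$. Fix $p=4(d+1)$. The next lemma distributes a budget among cubes, in the manner of Birman and Solomjak \cite{BS}.

\begin{lemma}\label{lem:cubes}
Let $\mathcal G$ be the class of functions $\Gamma$ on a union of $N$ unit lattice cubes $Q\subset\R^d$ with $\sum_Q\|\Gamma\|_{C^p(Q)}\le M$. For $1/4\le\theta<1$,
\[
\log\mathcal N(1,\mathcal G)\le C_{d,\theta}\,N^{1-\theta}M^\theta .
\]
If $M<1$, the zero function alone is a cover.
\end{lemma}

\begin{proof}
The last claim is clear, so let $M'=\lfloor M\rfloor\ge1$. The integers $n_Q=\lfloor\|\Gamma\|_{C^p(Q)}\rfloor$ have sum at most $M'$. The logarithm of the number of possible vectors $(n_Q)$ is
\begin{align*}
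\log\binom{N+M'}{N}&\le N\log\Big(1+\frac{M'}N\Big)+M'\log\Big(1+\frac N{M'}\Big)\\
&\le\Big(\frac1\theta+\frac1{1-\theta}\Big)N^{1-\theta}M^\theta ,
\end{align*}
where we used $\log(1+t)\le t^\beta/\beta$ for $0<\beta\le1$. Fix such a vector. On cubes with $n_Q=0$, approximate $\Gamma$ by zero. On any other cube the norm is at most $2n_Q$, so there is a cover of radius one with logarithmic size at most $Cn_Q^{d/p}\le Cn_Q^\theta$. By H\"older's inequality, $\sum_Qn_Q^\theta\le N^{1-\theta}M^\theta$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:entropy}}]
\emph{Step 1: reduction to a maximum.} Fix a binary topology. For an internal node $v$, let $E_v$ be the set of pairs whose most recent common ancestor is $v$, and put
\begin{equation}\label{eq:ab}
a_v=\min_{\alpha\in E_v}\omega_\alpha,\qquad b_v=\max_{\alpha\in E_v}\omega_\alpha .
\end{equation}
If $z$ has this topology, possibly with edges of length zero, and has node heights $s\in\R^{d+1}$, then
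\begin{equation}\label{eq:cone}
\dtr(z,\omega)=\max(s-a)+\max(b-s).
\end{equation}
Finitely many topologies cover $K$, and the constant term in \eqref{eq:model} adds only $O(\log(1/\epsilon))$ to the entropy. After rescaling and reflecting, it suffices to treat the class $\mathcal M$ of functions
\[
s\mapsto\int\max(s-a)\,\mu(\dd a),\qquad s=(s_0,\dots,s_d)\in[-1,1]^{d+1},
\]
where $\mu$ is a signed measure on $[-1,1]^{d+1}$ with $\|\mu\|\le1$. As $\mathcal M$ is bounded, it is enough to show that
\begin{equation}\label{eq:goal}
\log\mathcal N(C\epsilon,\mathcal M)\le C2^{dJ}\qquad\text{for }\epsilon=2^{-(d+1)J},\quad J=0,1,2,\dots
\end{equation}

\emph{Step 2: a multiscale expansion.} Let $\Phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. The function $\Psi(t)=\Phi(t)-\Phi(t/2)$ is supported in $[-2,2]$. Put $H_0=\Phi$ and $H_j(t)=\Psi(2^jt)$ for $j\ge1$. Then $\sum_{j\le N}H_j(t)=\Phi(2^Nt)$, which tends to $\I(t>0)$ for $t\ne0$. For $w\in[-2,2]^{d+1}$, dominated convergence gives
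\begin{gather*}
\max w=3-\int_{-3}^3\prod_{i=0}^d\I(t>w_i)\,\dd t=3-\sum_{k\in\mathbb Z_{\ge0}^{d+1}}G_k(w),\\
G_k(w)=\int_{-3}^3\prod_{i=0}^dH_{k_i}(t-w_i)\,\dd t .
\end{gather*}
The series converges absolutely and uniformly, because $|G_k|\le6\cdot2^{-\max k}$.

Put $\Gamma_k(s)=\int G_k(s-a)\,\mu(\dd a)$. The constant term and $\Gamma_0$ range over a bounded subset of $C^p([-1,1]^{d+1})$. Its entropy at radius $\epsilon$ is at most $C\epsilon^{-1/4}\le C2^{dJ}$.

\emph{Step 3: one term of the expansion.} Let $k\ne0$ and $j=\max k$. After permuting coordinates, assume $k_0=j$. Put
\[
\xi_i=2^{k_i}(s_i-s_0),\qquad\zeta_i=2^{k_i}(a_i-a_0)\quad(1\le i\le d),\qquad D=\sum_{i=1}^d(j-k_i).
\]
The vector $\xi$ ranges over a box made of $N_k=4^d2^{dj-D}$ unit cubes. The factor $H_j(t-w_0)$ is supported inside $[-3,3]$, so translating $t$ gives
\[
G_k(s-a)=\int_\R\Psi(2^jt)\prod_{i=1}^d\Psi_i(2^{k_i}t-\xi_i+\zeta_i)\,\dd t,
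\]
where $\Psi_i=\Psi$ if $k_i\ge1$ and $\Psi_i=\Phi$ if $k_i=0$.

For fixed $a$ this is a function of $\xi$ alone, and its derivatives of order at most $p$ are bounded by $C2^{-j}$. On the support of the integrand $|2^{k_i}t|\le2$. So the function vanishes unless $|\xi_i-\zeta_i|\le4$ for every $i$ with $k_i\ge1$. When $k_i=0$, the coordinate $\xi_i$ only ranges over $[-2,2]$. The support therefore meets at most $10^d$ of the cubes. Integrating over $a$ gives
\begin{equation}\label{eq:budget}
\sum_Q\|\Gamma_k\|_{C^p(Q)}\le C2^{-j},
\end{equation}
with norms taken in the variable $\xi$.

\emph{Step 4: summation.} Let $\eta=1/(4(d+1))$ and $\epsilon_k=\epsilon\,2^{-\eta(|j-J|+D)}$. An index $k$ is determined by a position of its maximum, by $j$, and by the $d$ nonnegative integers $j-k_i$. Hence
\begin{equation}\label{eq:geometric}
\sum_{k\ne0}2^{-\eta(|j-J|+D)}\le C .
\end{equation}
By \eqref{eq:budget}, Lemma \ref{lem:cubes} applies to $\Gamma_k/\epsilon_k$ with
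\[
M_k=C2^{-j}/\epsilon_k=C\,2^{dJ-(j-J)+\eta(|j-J|+D)} .
\]
Choose $\theta=(d-\frac12)/(d+1)$ if $j\le J$, and $\theta=(d+\frac12)/(d+1)$ if $j>J$. In both cases
\[
\theta\ge\tfrac14,\qquad1-\theta\ge2\eta,\qquad(d-(d+1)\theta)(j-J)=-\tfrac12|j-J| .
\]
So the functions $\Gamma_k$ have a cover of radius $\epsilon_k$ with logarithmic size at most
\begin{align*}
CN_k^{1-\theta}M_k^\theta
&\le C\,2^{dJ}\,2^{(d-(d+1)\theta)(j-J)+\eta|j-J|-(1-\theta-\eta)D}\\
&\le C\,2^{dJ}\,2^{-\eta(|j-J|+D)} .
\end{align*}
Since $D\le dj$, we have $M_k<1$ for all but finitely many $k$, and for those $k$ the cover is the zero function. Now add one element from each cover. By \eqref{eq:geometric}, the radii sum to at most $C\epsilon$ and the logarithmic sizes sum to at most $C2^{dJ}$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:minimax}, part i}]
We use Theorem 1 of Wong and Shen \cite{WS}. Let $\mathcal F$ be a class of densities, let the data be i.i.d.\ from $q_0\in\mathcal F$, and let $H(u)$ be the bracketing entropy of $\mathcal F$ for the Hellinger distance $\|\sqrt q-\sqrt{q'}\|_2$. The theorem provides absolute constants $c_1,\dots,c_4>0$ with the following property. If
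\begin{equation}\label{eq:ws}
\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}H^{1/2}(u/c_3)\,\dd u\le c_4\sqrt n\,\epsilon^2 ,
\end{equation}
then, with outer probability at most $4\exp(-c_2n\epsilon^2)$, some $q\in\mathcal F$ at Hellinger distance at least $\epsilon$ from $q_0$ has likelihood ratio at least $\exp(-c_1n\epsilon^2)$ against $q_0$.

For $h\in\mathcal H_V$, put $q_h(x,1)=\sigma(h(x))$ and $q_h(x,0)=\sigma(-h(x))$. These are densities with respect to the product of the law of $\bar X$ and counting measure. By Theorem \ref{thm:rep}, the true density $q_{h^*}$ is one of them.

The function $\sqrt\sigma$ is $1$-Lipschitz. So a uniform ball of radius $u$ around $h$ gives the bracket $[(\sqrt{q_h}-u)_+^2,(\sqrt{q_h}+u)^2]$, of Hellinger width at most $2\sqrt2\,u$. By Theorem \ref{thm:entropy}, $H(u)\le Cu^{-d/(d+1)}$. The left side of \eqref{eq:ws} is then at most $C\epsilon^{(d+2)/(2d+2)}$, so \eqref{eq:ws} holds whenever
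\[
\epsilon\ge Cn^{-(d+1)/(3d+2)}=Cn^{-\gamma}.
\]
The likelihood ratio of $\hat h_n$ is at least one. Integrating the tail bound gives
\[
\E\,\big\|\sqrt{q_{\hat h_n}}-\sqrt{q_{h^*}}\big\|_2^2\le Cn^{-2\gamma}.
\]

The quantity $\mathcal L(h)$ is the mean over $\bar X$ of the Kullback--Leibler divergence between Bernoulli laws with parameters $\sigma(h^*)$ and $\sigma(h)$. Every $h\in\mathcal H_V$ satisfies $|h|\le V(1+4T)$, so this divergence is at most
\[
\frac{(\sigma(h^*)-\sigma(h))^2}{\sigma(h)\sigma(-h)}\le C\Big(\sqrt{\sigma(h^*)}-\sqrt{\sigma(h)}\Big)^2 .
\]
This proves the bound on $\mathcal L$.

For any $h$, we have $|2\sigma(h^*)-1|\le2|\sigma(h)-\sigma(h^*)|$ wherever $\I(h>0)\ne\I(h^*>0)$. With Pinsker's and Jensen's inequalities, this gives
\begin{equation}\label{eq:pinsker}
\mathcal R(\I(h>0))\le2\,\E\big|\sigma(h(\bar X))-\sigma(h^*(\bar X))\big|\le\sqrt{2\mathcal L(h)} .
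\end{equation}
The bound on $\mathcal R$ follows.
\end{proof}

\noindent{\bf Prerequisites for the lower bound}

Choose disjoint open intervals $I_2<I_3<\dots<I_m$ in $(0,T)$, and let $I=I_2\times\dots\times I_m$ have volume $|I|$. For $s\in I$, let $f_s$ be the density \eqref{eq:msc} for the caterpillar species tree $\tau_{ij}=s_j$ $(i<j)$, with all rates equal to $1$. Put
\[
f_\circ=\frac1{|I|}\int_If_s\,\dd s,\qquad\mathcal D=\prod_{j=2}^m\Big(1+\frac\partial{\partial s_j}\Big),\qquad y=(y_2,\dots,y_m).
\]
If a gene tree has $y\in I$, then lineage $j$ must merge with lineage $1$, since the labels $2,\dots,j-1$ have already disappeared. Such a tree is the caterpillar with node heights $y$. The next lemma shows that every small smooth perturbation on these trees comes from a mixture.

\begin{lemma}\label{lem:perturb}
Let $\psi\in C_c^\infty(I)$ satisfy $\int\psi=0$ and $|\mathcal D\psi|\le1/(2|I|)$. Then $|\psi(y)|\le f_\circ/2$, and $f_\circ\pm\psi(y)$ are densities of members of $\mathcal C$.
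\end{lemma}

\begin{proof}
By \eqref{eq:msc},
\[
f_s(x)=\prod_{j=2}^m\I(y_j\ge s_j)\exp\Big(-\sum_{i<j}(y_i\wedge y_j-s_j)_+\Big).
\]
We claim that $\int f_s(x)\,\mathcal D\psi(s)\,\dd s=\psi(y)$ for every binary tree $x$. Integrate over $s_2,s_3,\dots$ in this order, using
\begin{equation}\label{eq:green}
\int_{-\infty}^t\exp(s-t)\big(\phi(s)+\phi'(s)\big)\,\dd s=\phi(t),\qquad\phi\in C_c^\infty(\R).
\end{equation}
Suppose that the integrations over $s_2,\dots,s_{j-1}$ have removed their factors from $f_s$ and from $\mathcal D$, and have replaced $s_i$ by $y_i$ in $\psi$ for $2\le i<j$. The remaining integrand vanishes unless $y_i\in I_i$ for all these $i$ and $s_j\in I_j$. In that case $y_i<s_j$, so only $i=1$ contributes to the $j$th factor of $f_s$. That factor is $\I(y_j\ge s_j)\exp(s_j-y_j)$, and \eqref{eq:green} gives the next step. This proves the claim.

The bound $|\psi(y)|\le f_\circ/2$ follows at once. Since $\int\mathcal D\psi=\int\psi=0$, the functions $|I|^{-1}\pm\mathcal D\psi$ are probability densities on $I$. Mixing $f_s$ against them gives $f_\circ\pm\psi(y)$.
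\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:minimax}, part ii}]
We follow Assouad's method \cite{Ts}. Put $w(s)=(s_3-s_2,\dots,s_m-s_2)\in\R^d$. Choose a smooth compactly supported $\chi\ge0$ with integral one and a closed cube $W\subset\R^d$ such that
\[
\Sigma=\{s:\ s_2\in\operatorname{supp}\chi,\ w(s)\in W\}\subset I .
\]
On trees with $y\in I$,
\[
f_\circ=|I|^{-1}\prod_{j=2}^m\int_{I_j}\I(t\le y_j)\exp(t-y_j)\,\dd t
\]
is continuous and positive. So $f_\circ\ge c$ when $y$ lies in the compact set $\Sigma$.

Let $M=\lceil n^{1/(3d+2)}\rceil$. Divide $W$ into $M^d$ equal cubes $w_k+[0,\delta]^d$, so that $\delta$ is a fixed multiple of $1/M$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with integral zero. For $\kappa\in\{\pm1\}^{M^d}$, set
\[
\psi_\kappa=\sum_k\kappa_k\psi_k,\qquad\psi_k(s)=c_0\,\delta^{d+1}\chi(s_2)\,\varphi\Big(\frac{w(s)-w_k}\delta\Big).
\]
The $\psi_k$ have disjoint supports in $\Sigma$ and integral zero. The operator $\mathcal D$ has order $m-1=d+1$, so $|\mathcal D\psi_\kappa|\le Cc_0$ uniformly in $n$ and $\kappa$. For small $c_0>0$, Lemma \ref{lem:perturb} gives $P_1,P_0\in\mathcal C$ with densities $f_\circ+\psi_\kappa(y)$ and $f_\circ-\psi_\kappa(y)$.

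Let $\kappa,\kappa'$ differ only in coordinate $k$. The Kullback--Leibler divergence between the two laws of $(X,Y)$ is at most their $\chi^2$ divergence, and hence at most
\[
2\int\frac{(2\psi_k)^2}{f_\circ}\le Cc_0^2\,\delta^{3d+2}\le\frac{Cc_0^2}n .
\]
For small $c_0$, Pinsker's inequality shows that the two laws of the whole sample are at total variation distance at most $1/2$.

Under $\kappa$, an optimal classifier of $X$ predicts $1$ exactly on the caterpillars with $\sum_k\kappa_k\varphi((w(y)-w_k)/\delta)>0$. It depends only on $\bar x$, so the Bayes errors for $X$ and for $\bar X$ agree. For every classifier $\tilde C$ we therefore have
\[
\mathcal R(\tilde C)=\sum_kR_k(\tilde C,\kappa_k),\qquad
R_k(\tilde C,\pm1)=\int|\psi_k|\;\I\big(\tilde C\ne\I(\pm\psi_k>0)\big)\,\dd y .
\]
Moreover,
\[
R_k(\tilde C,1)+R_k(\tilde C,-1)=\int|\psi_k|=c_0\|\varphi\|_1\delta^{2d+1}.
\]
By the bound on the total variation distance,
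\[
\E_\kappa R_k(\tilde C_n,\kappa_k)+\E_{\kappa'}R_k(\tilde C_n,\kappa_k')\ge\tfrac12c_0\|\varphi\|_1\delta^{2d+1}.
\]
Averaging over $\kappa$ and summing over $k$ gives
\[
\max_\kappa\E_\kappa\mathcal R(\tilde C_n)\ge cM^d\delta^{2d+1}\ge c\,\delta^{d+1}\ge cn^{-\gamma}.
\]
Finally, apply this to $\tilde C_n=\I(\tilde h_n>0)$. By \eqref{eq:pinsker} and Jensen's inequality, $\E\mathcal L(\tilde h_n)\ge\frac12(\E\mathcal R(\tilde C_n))^2$, which gives the bound on $\mathcal L$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:vc}}]
Over a family of finite VC dimension, empirical risk minimization has expected error within $O(\sqrt{\log n/n})$ of the infimum over the family, uniformly in the distribution \cite[Chapter 12]{DGL}. If that infimum were the Bayes error for all $P_0,P_1\in\mathcal C$, this would contradict Theorem \ref{thm:minimax}, because $\gamma<1/2$.

Half-spaces have finite VC dimension. With a fixed number of centres, truncated or not, the set where the log-odds is positive is a Boolean combination of a bounded number of half-spaces. These sets also have finite VC dimension.
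\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:opt}}]
Let $z^{(i)}=z(X_i)$. Subdivide $\Omega$ into polytopes by the hyperplanes
\[
\omega_\alpha-\omega_\beta=z^{(i)}_\alpha-z^{(i)}_\beta,\qquad\alpha\ne\beta\in E,\quad i\in[n].
\]
Each vertex is the intersection of $e$ of these hyperplanes and the facet hyperplanes of $\Omega$, so there are $O(n^e)$ vertices. The map $F(\omega)=(\dtr(z^{(i)},\omega))_{i\le n}$ is affine on each polytope. Hence the set of vectors $(h(X_i))_{i\le n}$ with $h\in\mathcal H_V$ is the convex hull in $\R^n$ of $\pm V\one$ and the points $\pm VF(\omega)$ with $\omega$ a vertex. The log-likelihood attains its maximum on this compact set. By Carath\'eodory's theorem, a maximizer is a convex combination of at most $n+1$ of these points.
\end{proof}

\noindent{\bf Prerequisites for the proof of Theorem \ref{thm:parity}}

The tent function in the next lemma is the piecewise linear box spline, and \eqref{eq:box} is its usual expression as a finite difference \cite{BHR}. The point of the lemma is that trees of other topologies contribute nothing.

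\begin{lemma}\label{lem:tent}
Let $x$ be a binary tree with node heights $s$, and let $\delta>0$ be smaller than every internal edge length of $x$. For a set $S$ of internal nodes, let $x^S$ be the tree with the same topology and heights $s+\delta\one_S$. Then, for every $\omega\in\Um$,
\[
\sum_S(-1)^{|S|}\dtr(x^S,\omega)=
\begin{cases}-2\big(\delta-\dtr(x,\omega)\big)_+&\text{if $m$ is odd},\\0&\text{if $m$ is even}.\end{cases}
\]
If $\dtr(x,\omega)<\delta$, then $\omega$ has the topology of $x$.
\end{lemma}

\begin{proof}
For $w\in\R^{m-1}$ and $t\in\R$,
\[
\sum_S(-1)^{|S|}\,\I\big(t\ge\max(w+\delta\one_S)\big)=\prod_v\I(w_v\le t<w_v+\delta).
\]
Integrating in $t$ over a large interval and using $\sum_S(-1)^{|S|}=0$ gives
\begin{equation}\label{eq:box}
\sum_S(-1)^{|S|}\max(w+\delta\one_S)=-(\delta-\|w\|_{\rm tr})_+ .
\end{equation}
Define $a,b$ by \eqref{eq:ab}. Apply \eqref{eq:box} to both terms of \eqref{eq:cone}, replacing $S$ by its complement in the second. The alternating sum in the lemma equals
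\begin{equation}\label{eq:twotents}
-(\delta-\|s-a\|_{\rm tr})_+-(-1)^{m-1}(\delta-\|s-b\|_{\rm tr})_+ .
\end{equation}
Every entry of $s-a$ and of $s-b$ is an entry of $x-\omega$, so both norms are at most $\dtr(x,\omega)$. If both norms are at least $\delta$, then $\dtr(x,\omega)\ge\delta$ and both sides of the identity vanish.

Otherwise, let $u\in\{a,b\}$ satisfy $\|s-u\|_{\rm tr}<\delta$. Then $u$ is strictly larger at each internal node than at its internal children. We show by induction from the leaves that $\omega$ is constant on every $E_v$. Let $A,A'$ be the two clades directly below $v$, and choose $i\in A$, $j\in A'$ with $\omega_{ij}=u_v$. By induction, all entries of $\omega$ within $A$ or within $A'$ are smaller than $u_v$. For $i'\in A$ and $j'\in A'$, the ultrametric condition then gives first $\omega_{i'j}=u_v$ and next $\omega_{i'j'}=u_v$.

So $a=b$, the tree $\omega$ has the topology of $x$, and $\dtr(x,\omega)=\|s-a\|_{\rm tr}$. The identity now follows from \eqref{eq:twotents}.
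\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:parity}}]
Write $\E_0,\E_1$ for expectations under $P_0,P_1$. A difference $\Delta=\dtr(\cdot,\omega_0)-\dtr(\cdot,\omega_1)$ is bounded, and the derivative of $l(\lambda\Delta)$ at $\lambda=0$ is $(\E_1\Delta-\E_0\Delta)/4$. Exchanging the centres changes its sign. So if a two-species model does not detect $(P_0,P_1)$, then $\E_1\Delta=\E_0\Delta$ for all pairs of allowed centres.

i. Suppose that the pair is not detected. Fix $u\ge0$ and let $R\to\infty$ in Lemma \ref{lem:six}. The function $\Delta_3-\Delta_1-\Delta_2$ is bounded by $3\max u$ and converges pointwise on $\Um$ to $\min(\bar x-u)$. Hence $\max(u-\bar X)$ has the same mean under both laws.

Now let $u\in\R^e$ and $t\in\R$ be arbitrary. Since $\min\bar x=0$,
\[
\big(\max(u-\bar x)-t\big)_+=\max\big(((u-t\one)\vee0)-\bar x\big).
\]
So the left side also has the same mean under both laws. The right derivative of this mean at $t=0$ is $\PP(\bar X\ge u)-1$. These probabilities determine the law of $\bar X$, so the pair is not distinct.

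ii. Suppose that the pair is not detected. The coefficients in Lemma \ref{lem:tent} sum to zero, so the alternating sum is a combination of differences $\Delta$ with centres in $\Um$. Hence $(\delta-\dtr(x,X))_+$ has the same mean under both laws, for all $x$ and $\delta$ as in that lemma.

The trees of one binary topology form an open cone in $\R^{m-1}/\R\one$. By the lemma, the functions just described vanish outside the cone of $x$. Inside it they are translates of $(\delta-\|\cdot\|_{\rm tr})_+$. After normalization, these form an approximate identity as $\delta\to0$. So every continuous function with compact support in the cone has the same mean under both laws. The two laws of $\bar X$ thus agree on every such cone, and they are equal.

iii. Choose a nonzero $\psi_0\ge0$ in $C_c^\infty(I)$ and $\delta>0$ such that $s+\delta\one_S\in I$ for all $s\in\operatorname{supp}\psi_0$ and all $S$. This makes $\delta$ smaller than the internal edge lengths of the corresponding caterpillars. Put
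\[
\psi=c_0\sum_S(-1)^{|S|}\psi_0(\cdot-\delta\one_S).
\]
For small $c_0>0$, Lemma \ref{lem:perturb} gives $P_1,P_0\in\mathcal C$ with densities $f_\circ\pm\psi(y)$. Modulo $\R\one$, the vector $\delta\one_{\{2\}}$ differs from every other $\delta\one_S$. If the support of $\psi_0$ is small enough, the term $S=\{2\}$ therefore cannot cancel in the torus, and the pair is distinct.

For $\omega\in\Um$, let $x(s)$ denote the caterpillar with heights $s$. Lemma \ref{lem:tent} gives
\[
\E_1\dtr(X,\omega)-\E_0\dtr(X,\omega)=2c_0\int\psi_0(s)\sum_S(-1)^{|S|}\dtr(x(s)^S,\omega)\,\dd s=0 .
\]
Both means are finite by \eqref{eq:Lbounds}. So $\E_1h=\E_0h$ for every $h$ of the stated form. Since $\log\sigma(t)\le-\log2+t/2$,
\[
l(h)\le-\log2+\tfrac14(\E_1h-\E_0h)=-\log2 .\qedhere
\]
\end{proof}

\end{document}
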